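# Sharp Divergence Inequalities for the Total Variation Distance in Covert Communication over AWGN Channels with Arbitrary Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the total variation distance (TVD) $V$ at the adversary of an additive white Gaussian noise (AWGN) channel with the divergences that are used to bound it. The blocklength is arbitrary, and the signal may have any distribution, provided that it is independent of the adversary's noise. Let $P_0$ and $P_1$ be the laws of noise and of signal plus noise, and let $x_\delta=\Phi^{-1}((1+\delta)/2)$.

For $p\ge1$, we prove that the Rényi constraint $D_p(P_1\|P_0)\le 2px_\delta^2$ guarantees $V\le\delta$ for all signals if and only if $p\ge 1+\varphi(x_\delta)/((1+\delta)x_\delta)$. The constant $2px_\delta^2$ cannot be raised. In the other direction, we find the best lower bound on $V$ in terms of $D_q(P_0\|P_1)$ for every $q>0$, which covers the Hellinger and K-L distances. One consequence is the reverse Pinsker inequality $D(P_0\|P_1)\le V/(1-V)$. We also determine the infimum of the adversary's missed detection probability at each false alarm level when $V\le\delta$. Optimality is over all signals, without a power constraint. For Gaussian codebooks, the resulting necessary and sufficient power levels agree to first order for every fixed $\delta$.

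**Index Terms.** Covert communication, finite blocklength, total variation distance, Rényi divergence, Ehrhard's inequality.

## I. Introduction

In covert communication, a transmitter (Alice) must reach her receiver while an adversary (Willie) remains unsure whether she is transmitting. Over AWGN channels, the throughput in $n$ channel uses is of order $\sqrt n$ [2]. The constants in this square root law were found in [3], [4] under a K-L constraint. Willie's best test is governed by the TVD, which is treated in [5], [6] for discrete channels and in [7] for Gaussian channels. The TVD of a given signal can rarely be computed, so it is usually bounded through other divergences [8].

Yu, Wei and Luo [1] take this route for Gaussian codebooks at finite blocklength. They use the Hellinger bounds

$$H^2\le V\le\sqrt{1-(1-H^2)^2}\tag{1}$$

to derive a necessary and a sufficient power level for $V\le\delta$. For large $n$ and small $\delta$, these levels differ by a factor of about $\sqrt{2/\delta}$.

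They also use a reverse Pinsker inequality to argue that $V$ is at least of the order of $D(P_0\|P_1)$. The coefficient in that inequality is about $1/\ln\sup(dP_0/dP_1)$. At signal-to-noise ratio $\theta$ this is $2/(n\ln(1+\theta))$, which vanishes as the throughput grows.

For general pairs of distributions, (1) cannot be improved, and the TVD gives no upper bound on the K-L distance [9], [10]. The pairs that arise from AWGN channels are special, and we ask what the best inequalities are for them.

Comparisons of divergences between two Gaussian mixtures appear in [11]–[13]. Their constants depend on the radius of the signal set, which grows like $n^{1/4}$ in covert communication.

The work closest to ours concerns convex functions of a Gaussian vector. Ehrhard's inequality [14] reduces such a function to dimension one, where it can be compared with an affine function. We take this idea from Gozlan, Madiman, Roberto and Samson [15], who also credit van Handel, and from Paouris and Valettas [16], [17]. Those papers use it to prove tail bounds.

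Chen [18] proved that $\lambda^{-1}\ln\mathbb E e^{\lambda F}$ is convex in $\lambda$ when $F$ is such a function and has all exponential moments. For bounded signals, his theorem at $\lambda=0,\frac12,1$ and (1) together give $D(P_0\|P_1)\le-4\ln(1-V)$. A dimension-free reverse Pinsker inequality is therefore implicit in [18], with a loss of a factor $4$ at small $V$.

To our knowledge, the following optimal inequalities are new. They hold for every $n$ and every signal independent of Willie's noise.

- **Sufficient condition.** We find all orders $p\ge1$ for which a deterministic signal has the largest TVD under a given bound on $D_p(P_1\|P_0)$. The case $p=2$ shows that
$$V\le 2\Phi\Big(\tfrac12\sqrt{\ln(1+\chi^2)}\Big)-1\qquad\text{whenever }\chi^2\ge0.457.\tag{2}$$
For large $\chi^2$ this keeps $1-V$ above $(1+\chi^2)^{-1/8-o(1)}$. The best bound for general pairs is $(1+\chi^2)^{-1}$.
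- **Necessary condition.** We find the best lower bound on $V$ in terms of $D_q(P_0\|P_1)$ for every $q>0$. For the K-L distance, a deterministic signal is extremal exactly when $V\ge\delta_0\approx0.4595$. The left side of (1) improves to $2H^2-O(H^4)$, and the factor $2$ is optimal.
- **Error probabilities.** We find the exact lower envelope of Willie's error pairs $(\alpha,\beta)$ under $V\le\delta$. The usual bound $\alpha+\beta\ge1-\delta$ is tight only for $\alpha\le(1-\delta)/2$.

Section II gives the model. Section III reduces an arbitrary signal to a two-parameter family, and Section IV proves the inequalities. Section V applies them to the codebooks of [1], Section VI gives numerical values, and Section VII concludes.

## II. The Channel Model and the Metrics

We normalize Willie's noise to $N\sim P_0=\mathcal N(0,I_n)$. He observes $N$ when Alice is silent and $X+N\sim P_1$ when she transmits. The *signal* $X$ is any random vector in $\mathbb R^n$ that is independent of $N$. This includes public codebooks, secret keys, randomized encoders and fading. It excludes feedback from Willie's observations.

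The likelihood ratio is

$$\frac{dP_1}{dP_0}(z)=\mathbb E\exp\big(\langle X,z\rangle-\|X\|^2/2\big).$$

It is positive and at most $e^{\|z\|^2/2}$, and its logarithm is convex by Hölder's inequality. Let $L$ be its value at $N$. Then $\mathbb EL=1$ and

$$V=\mathbb E(1-L)_+=\mathbb E(L-1)_+<1.$$

The Rényi divergences, in nats, are

$$D_p(P_1\|P_0)=\frac{\ln\mathbb EL^p}{p-1},\qquad D_q(P_0\|P_1)=\frac{\ln\mathbb EL^{1-q}}{q-1}.$$

At order one they are the K-L distances $D(P_1\|P_0)=\mathbb EL\ln L$ and $D(P_0\|P_1)=-\mathbb E\ln L$. The squared Hellinger distance is $H^2=1-\mathbb E\sqrt L$, so $D_{1/2}=-2\ln(1-H^2)$. If $X'$ is an independent copy of $X$, then

$$1+\chi^2=e^{D_2(P_1\|P_0)}=\mathbb Ee^{\langle X,X'\rangle}.\tag{3}$$

Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $Q=1-\Phi$. The Mills ratio is

$$R(u)=\frac{Q(u)}{\varphi(u)}=\int_0^\infty e^{-us-s^2/2}\,ds.$$

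For $0<\delta<1$, put $x_\delta=\Phi^{-1}((1+\delta)/2)$. A deterministic signal of norm $2x_\delta$ has $V=\delta$, and both of its Rényi divergences of order $p$ equal $2px_\delta^2$.

## III. Reduction to Two-Level Signals

### A. Previous Results

We need two known facts and include their short derivations. The first rests on Ehrhard's inequality [14]. It states that for nonempty convex sets $A,B\subset\mathbb R^n$ of positive measure and $0<\lambda<1$,

$$\Phi^{-1}\big(P_0(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(P_0(A))+(1-\lambda)\Phi^{-1}(P_0(B)).$$

**Fact 1** ([14]; see [15, Sec. 4]). *If $F:\mathbb R^n\to\mathbb R$ is convex, then $F(N)$ has the law of $g(G)$ for some nondecreasing convex $g:\mathbb R\to\mathbb R$.*

To see this, let $g(z)$ be the least $s$ with $P_0(F\le s)\ge\Phi(z)$. Then $g(G)$ has the required law. The set $\{F\le\lambda g(z_1)+(1-\lambda)g(z_2)\}$ contains $\lambda\{F\le g(z_1)\}+(1-\lambda)\{F\le g(z_2)\}$. Its measure is therefore at least $\Phi(\lambda z_1+(1-\lambda)z_2)$, which proves that $g$ is convex.

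**Fact 2** (cut criterion [19]). *Let $A,B$ be positive functions on an interval $I$, with $A$ nondecreasing and $\int_IA\varphi=\int_IB\varphi<\infty$. Suppose that $A-B$ changes sign at most once, from $+$ to $-$. Then $\int_If(A)\varphi\le\int_If(B)\varphi$ for every convex $f$ on $(0,\infty)$.*

If there is no sign change, then $A=B$ almost everywhere. If the change occurs at $z_0$, integrate

$$f(B)-f(A)\ge f'_+(A)(B-A)\ge f'_+(A(z_0))(B-A).$$

### B. The Two-Level Family

For $a\ge0$ and $0<w\le1$, define

$$\Lambda_{a,w}=we^{aG-a^2/2},\qquad v(a,w)=\mathbb E(1-\Lambda_{a,w})_+,\qquad c(a,w)=\mathbb E(\Lambda_{a,w}-1)_+.$$

The functions $v$ and $c$ are continuous, and

$$c=v+w-1,\qquad v(a,1)=2\Phi(a/2)-1,\qquad \mathbb E\Lambda_{a,w}^s=w^se^{s(s-1)a^2/2}.\tag{4}$$

For $a>0$, put $t=a/2-(\ln w)/a$. Then $\Lambda_{a,w}=e^{a(G-t)}$ and $w\varphi(t-a)=\varphi(t)$, so

$$v(a,w)=\Phi(t)-w\Phi(t-a)=\varphi(t)\,[R(-t)-R(a-t)].\tag{5}$$

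The middle expression is stationary in $t$. Hence

$$\partial_av=\partial_ac=\varphi(t),\qquad w\,\partial_wv=-\varphi(t)R(a-t),\qquad w\,\partial_wc=\varphi(t)R(t-a).\tag{6}$$

We will determine the signs of derivatives along curves from the identity

$$aR\Big(ka-\frac da\Big)=J_{k,d}(a^{-2}),\qquad J_{k,d}(y)=\int_0^\infty e^{-kr+(dr-r^2/2)y}\,\mathrm dr.\tag{7}$$

It follows by substituting $r=as$ in the integral for $R$. The function $J_{k,d}$ is strictly convex on $y>0$. If $k>0$, it extends continuously to $J_{k,d}(0)=1/k$.

When $w<1$, the variable $\Lambda_{a,w}$ is a limit of likelihood ratios. Let $e_1$ be the first coordinate vector, and let $X_b$ equal $ae_1$ with probability $w$ and $be_1$ otherwise. Let $\mathcal F$ be the class of convex functions on $(0,\infty)$ with $f(s)/s\to0$ as $s\to\infty$. Every function in $\mathcal F$ is nonincreasing.

**Lemma 1.** *Let $L_b$ be the likelihood ratio of $X_b$. For $f\in\mathcal F$, we have $\mathbb Ef(L_b)\le\mathbb Ef(\Lambda_{a,w})$, and the left side tends to the right side as $b\to\infty$. In particular, the TVD of $X_b$ is at most $v(a,w)$ and tends to it.*

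*Proof.* We have $L_b=\Lambda_{a,w}+(1-w)e^{bG-b^2/2}\ge\Lambda_{a,w}$, which gives the inequality. Also $L_b\to\Lambda_{a,w}$ pointwise. For $\varepsilon>0$, the function $f(s)+\varepsilon s$ is bounded below. Fatou's lemma and $\mathbb EL_b=1$ then give $\liminf\mathbb Ef(L_b)+\varepsilon\ge\mathbb Ef(\Lambda_{a,w})$. For the TVD, take $f(s)=(1-s)_+$. ∎

### C. Comparison at Equal TVD

**Theorem 1.** *For every signal there are $(a_1,w_1)$ and $(a_2,w_2)$ in $[0,\infty)\times(0,1]$ with the following properties.*

*(a) $v(a_1,w_1)=V$, and $\mathbb Ef(L)\le\mathbb Ef(\Lambda_{a_1,w_1})$ for every nonincreasing convex $f$.*

*(b) $c(a_2,w_2)=V$, and $\mathbb Ef(L)\ge\mathbb Ef(\Lambda_{a_2,w_2})$ for every nondecreasing convex $f$.*

*Proof.* If $V=0$, take both pairs to be $(0,1)$. Suppose that $V>0$. By Fact 1, we may write $L=e^{g(G)}$ with $g$ nondecreasing and convex. The function $g$ takes both signs, so it has a unique zero $t$.

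The slope $h(z)=g(z)/(z-t)$ is positive and nondecreasing on $\mathbb R\setminus\{t\}$. Choose $h_0$ between its left and right limits at $t$. Then

$$g(z)\ge h_0(z-t)\quad\text{for all }z.\tag{8}$$

(a) The function $a\mapsto\mathbb E(1-e^{a(G-t)})_+$ is continuous and vanishes at $0$. By (8), it is at least $V$ at $h_0$. It therefore equals $V$ at some $a_1\in(0,h_0]$. Put $\ell(z)=a_1(z-t)$.

On $(-\infty,t)$, the functions $e^g$ and $e^\ell$ have the same Gaussian integral, namely $\Phi(t)-V$. On this interval, $g-\ell=(h(z)-a_1)(z-t)$ changes sign at most once, from $+$ to $-$. Fact 2 gives

$$\int_{-\infty}^tf(e^g)\varphi\le\int_{-\infty}^tf(e^\ell)\varphi.$$

On $(t,\infty)$ we have $\ell\le g$ by (8), so $f(e^g)\le f(e^\ell)$. Adding the two parts proves the inequality. The same splitting gives $w_1:=\mathbb Ee^{\ell(G)}\le\mathbb EL=1$, and $e^{\ell(G)}=\Lambda_{a_1,w_1}$.

(b) The continuous function $a\mapsto\mathbb E(e^{a(G-t)}-1)_+$ is at most $V$ at $h_0$ and tends to infinity. It therefore equals $V$ at some $a_2\ge h_0$. Put $\ell(z)=a_2(z-t)$.

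On $(t,\infty)$, the functions $e^\ell$ and $e^g$ have the same Gaussian integral, and $\ell-g=(a_2-h(z))(z-t)$ changes sign at most once, from $+$ to $-$. So Fact 2 applies with $A=e^\ell$ and $B=e^g$. On $(-\infty,t)$ we have $\ell\le g$ by (8), so $f(e^\ell)\le f(e^g)$. Adding the two parts proves the inequality, and again $w_2:=\mathbb Ee^{\ell(G)}\le1$. ∎

**Remarks.**

- Lowering $w$ increases both $v(a,w)$ and $\mathbb Ef(\Lambda_{a,w})$ for $f\in\mathcal F$. Theorem 1(a) and Lemma 1 therefore give, for every $n$,
$$\sup_{X:\,V\le\delta}\mathbb Ef(L)=\sup_{(a,w):\,v(a,w)=\delta}\mathbb Ef(\Lambda_{a,w}).\tag{9}$$
This covers every $f$-divergence with $\lim_{s\to\infty}f(s)/s<\infty$, since a multiple of $s-1$ may be subtracted from $f$.
- Gaussian codebooks with two power levels approach the same supremum as $n\to\infty$. Let $X\sim\mathcal N(0,\theta I_n)$, where $\theta=a\sqrt{2/n}$ with probability $w$ and $\theta=n^{-1/4}$ otherwise. The central limit theorem for $\|N\|^2$ shows that $L\to\Lambda_{a,w}$ in law. Hence $V\to v(a,w)$, and the Fatou argument of Lemma 1 applies.

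## IV. Divergence Inequalities at the Adversary

### A. The Sufficient Condition

For $x>0$, define the decreasing function

$$p_0(x)=1+\frac1{2xR(-x)}=1+\frac{\varphi(x)}{2x\Phi(x)}.$$

**Theorem 2.** *Fix $n\ge1$, $0<\delta<1$ and $p\ge1$. The implication*

$$D_p(P_1\|P_0)\le2px_\delta^2\quad\Longrightarrow\quad V\le\delta\tag{10}$$

*holds for all signals if and only if $p\ge p_0(x_\delta)$. For no $p$ can $2px_\delta^2$ be replaced by a larger number.*

*Proof.* Write $x=x_\delta$ and $p_0=p_0(x)$. The last assertion follows from deterministic signals of norm slightly above $2x$.

*Sufficiency.* For $a\ge2x$, put $w_0(a)=\exp[-(p_0-1)(a^2/2-2x^2)]$. We first show that

$$c(a,w_0(a))\le\delta\qquad(a\ge2x).\tag{11}$$

Equality holds at $a=2x$. Put $K=2(p_0-1)x^2$ and $J=J_{p_0/2-1,K}$. Along the curve we have $t-a=(p_0/2-1)a-K/a$, so (6) and (7) give

$$\frac{\mathrm d}{\mathrm da}c(a,w_0(a))=\varphi(t)\big[1-(p_0-1)J(a^{-2})\big].\tag{12}$$

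At $y_0=1/(4x^2)$, the definition of $p_0$ gives $(p_0-1)J(y_0)=2(p_0-1)xR(-x)=1$.

Let $m_j=\int_0^\infty s^je^{xs-s^2/2}\,ds$. Then $m_0=R(-x)>1$ and $K=x/m_0$. Integration by parts gives $m_1=1+xm_0$ and $m_2=m_0+xm_1$. Differentiating (7) and substituting $r=2xs$, we find

$$J'(y_0)=\int_0^\infty\Big(Kr-\frac{r^2}2\Big)e^{r/2-r^2/(8x^2)}\,\mathrm dr=4x^3\Big(\frac{m_1}{m_0}-m_2\Big).$$

This is negative, because $m_1/m_0=x+1/m_0<x+1<m_2$. By convexity, $J(y)\ge J(y_0)$ for $0<y\le y_0$. So (12) is nonpositive for $a\ge2x$, which proves (11).

Now let $p\ge p_0$ and $D_p(P_1\|P_0)\le2px^2$. Take $(a,w)=(a_2,w_2)$ from Theorem 1(b). With $f(s)=s^p$, formula (4) gives

$$w^pe^{p(p-1)a^2/2}\le\mathbb EL^p\le e^{2p(p-1)x^2}.$$

Thus $\ln w\le-(p-1)(a^2/2-2x^2)$. Recall that $c$ is nondecreasing in both arguments. If $a\le2x$, then $V=c(a,w)\le c(2x,1)=\delta$. If $a>2x$, then $w\le w_0(a)$, and (11) gives $V\le\delta$.

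*Necessity.* Let $1\le p<p_0$. Then we can choose $k>R(-x)$ with $2(p-1)xk<1$. For $b>0$ and small $\eta\ge0$, let

$$X=\begin{cases}(2x+k\eta)e_1&\text{with probability }1-\eta,\\-be_1&\text{with probability }\eta.\end{cases}$$

The event $\{z_1>x\}$ shows that

$$V\ge U(\eta):=(1-\eta)\Phi(x+k\eta)-Q(x).$$

We have $U(0)=\delta$ and $U'(0)=k\varphi(x)-\Phi(x)>0$. So $V>\delta$ for small $\eta>0$.

At $\eta=0$, the likelihood ratio is $\Lambda=\Lambda_{2x,1}$, the divergence $D_p$ equals $2px^2$, and

$$\partial_\eta L=k(G-2x)\Lambda-\Lambda+e^{-bG-b^2/2}.$$

For fixed $b$ and $0\le\eta\le\frac12$, the derivatives of $L^p$ and $L\ln L$ are bounded by $Ce^{C|G|}$ for some $C$. We may therefore differentiate under the expectation. At $\eta=0$ this gives

$$\frac1p\,\partial_\eta\ln\mathbb EL^p=2(p-1)xk-1+e^{-2(p-1)x(2x+b)}\qquad(p>1),$$

$$\partial_\eta\,\mathbb EL\ln L=2x(k-2x-b).$$

Both are negative for large $b$. Hence $D_p(P_1\|P_0)<2px^2$ for small $\eta>0$, and (10) fails. ∎

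The equation $p_0(x)=2$ has the root $x\approx0.3067$. There $2\Phi(x)-1\approx0.2409$ and $e^{4x^2}-1\approx0.4569$. Theorem 2 with $p=2$ thus gives (2). By (3), this bound depends only on the inner products between codewords.

### B. The Necessary Condition

For $q>0$, $d\ge0$ and $x>0$, define

$$\psi_q(d)=\min_{0\le a\le\sqrt{2d/q}}v\big(a,e^{qa^2/2-d}\big),\qquad q_0(x)=\max\Big\{\frac1{2xR(x)},\ \frac1{xR(x)}-1\Big\}.$$

**Theorem 3.** *Fix $n\ge1$ and $q>0$.*

*(a) For every signal, $D_q=D_q(P_0\|P_1)$ is finite and*

$$V\ge\psi_q(D_q).\tag{13}$$

*The function $\psi_q$ is strictly increasing. Every point $(d,\psi_q(d))$ is a limit of pairs $(D_q,V)$ of signals taking at most two values.*

*(b) Let $d=2qx^2$ with $x>0$. If $q\ge q_0(x)$, then $\psi_q(d)=2\Phi(x)-1$. If $2qxR(x)<1$, then $\psi_q(d)<2\Phi(x)-1$, and the minimizer is the unique root $a\in(0,2x)$ of*

$$qa\,R\big((q+1)a/2-d/a\big)=1.$$

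*(c) If $q\ge q_0(x_\delta)$, then every signal satisfies*

$$V\le\delta\quad\Longrightarrow\quad D_q(P_0\|P_1)\le2qx_\delta^2.\tag{14}$$

*For $q\le1$, the condition $q\ge q_0(x_\delta)$ is also necessary for this.*

*(d) As $d\to0$, $\psi_q(d)=d+O(d^2)$.*

*Proof.* (a) Take $f(s)=-s^{1-q}$, $-\ln s$ or $s^{1-q}$ according as $q<1$, $q=1$ or $q>1$. Each belongs to $\mathcal F$. Theorem 1(a) and (4) give

$$D_q\le\Delta(a_1,w_1),\qquad\text{where }\ \Delta(a,w)=\frac{qa^2}2-\ln w.$$

By definition, $\psi_q(d)$ is the minimum of $v$ on the curve $\Delta=d$. As $(a,w)$ moves along a segment towards $(0,1)$, both $v$ and $\Delta$ decrease continuously and strictly to zero. Hence $\psi_q$ is strictly increasing, and

$$V=v(a_1,w_1)\ge\psi_q(\Delta(a_1,w_1))\ge\psi_q(D_q).$$

Lemma 1, applied to a minimizing pair, gives the last assertion.

(b) On the curve $\Delta=d$ we have $a-t=(q+1)a/2-d/a$. By (6) and (7), the derivative of $v$ with respect to $a$ along the curve is

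$$\varphi(t)\,[1-S(a^{-2})],\qquad S=qJ_{(q+1)/2,\,d}.$$

The range $0<a\le2x$ corresponds to $y=a^{-2}\ge y_0=1/(4x^2)$. The function $S$ is strictly convex, and

$$S(0)=\frac{2q}{q+1},\qquad S(y_0)=2qxR(x),\qquad\lim_{y\to\infty}S(y)=\infty.$$

The condition $q\ge q_0(x)$ says that $S(y_0)\ge\max\{1,S(0)\}$. Convexity then gives $S\ge1$ on $[y_0,\infty)$. So $v$ is nonincreasing along the curve, and its minimum is $v(2x,1)=2\Phi(x)-1$.

If $S(y_0)<1$, then $S$ crosses $1$ exactly once on $(y_0,\infty)$. As $a$ grows from $0$ to $2x$, the value of $v$ decreases until that crossing and strictly increases afterwards.

(c) If $q\ge q_0(x_\delta)$ and $V\le\delta$, then $\psi_q(D_q)\le\delta=\psi_q(2qx_\delta^2)$. Strict monotonicity gives (14).

If $q\le1$ and $q<q_0(x_\delta)$, then $2qx_\delta R(x_\delta)<1$, because $2q\le q+1$. By (b), some pair has $\Delta=2qx_\delta^2$ and $v<\delta$. Lower $w$ slightly and apply Lemma 1 to obtain a signal that violates (14).

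(d) Taking $a=0$ gives $\psi_q(d)\le1-e^{-d}\le d$. At a minimizer, $2\Phi(a/2)-1\le v(a,w)\le d$, so $a=O(d)$. Therefore

$$v(a,w)\ge1-w=1-e^{qa^2/2-d}=d-O(d^2).\qquad∎$$

The function $xR(x)=\int_0^\infty e^{-r-r^2/(2x^2)}\,\mathrm dr$ increases from $0$ to $1$, and it equals $\frac12$ at $x\approx0.6120$. So (14) holds for the K-L distance exactly when $\delta\ge\delta_0\approx0.4595$. Below this level, the supremum of $D(P_0\|P_1)$ is approached by signals with a second, very loud value.

For $q=\frac12$, inequality (13) is the optimal replacement for the left side of (1). By part (d), it reads $V\ge2H^2-O(H^4)$ for small $H$.

For $q=1$ there is also a simple explicit bound, whose leading term is optimal by part (d).

**Proposition 1.** *Every signal satisfies $D(P_0\|P_1)\le V/(1-V)$.*

The proof is in the Appendix. This is the blocklength-independent inequality that the reverse Pinsker argument in [1] needs.

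### C. The Error Probabilities of the Adversary

**Theorem 4.** *Fix $n\ge1$ and $\alpha,\delta\in(0,1)$. Over all signals with $V\le\delta$ and all tests with false alarm probability $\alpha$, the missed detection probability $\beta$ satisfies*

$$\inf\beta=\begin{cases}1-\delta-\alpha,&\alpha\le(1-\delta)/2,\\[2pt]\Phi\big(Q^{-1}(\alpha)-2x_\delta\big),&\alpha\ge(1-\delta)/2.\end{cases}$$

*Proof.* Write $x=x_\delta$ and $z=Q^{-1}(\alpha)$. The two cases correspond to $z\ge x$ and $z\le x$.

Let $z\ge x$. The bound $\beta\ge1-\delta-\alpha$ holds by the definition of the TVD. The function $a\mapsto\mathbb E(1-e^{a(G-z)})_+$ is $0$ at $a=0$ and is $2\Phi(z)-1\ge\delta$ at $a=2z$. Choose $a\in(0,2z]$ where it equals $\delta$, and put $w=e^{a^2/2-az}\le1$. The signals $X_b$ of Lemma 1 have $V\le\delta$. Comparing the first coordinate with $z$ gives false alarm probability $\alpha$, and by (5),

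$$\beta\to w\Phi(z-a)=\Phi(z)-\delta=1-\alpha-\delta.$$

Let $z\le x$. Start from the pair in Theorem 1(a), and lower $w$ until $v(a,w)=\delta$. Since $v(a,1)\le\delta$, we have $a\le2x$. So $\Lambda_{a,w}/\Lambda_{2x,1}$ is a nonincreasing function of $G$. Fact 2 therefore applies to $A=\min(1,\Lambda_{a,w})$ and $B=\min(1,\Lambda_{2x,1})$, which both have mean $1-\delta$. With $\gamma=e^{2x(z-x)}\le1$, we obtain

$$\mathbb E(\gamma-L)_+\le\mathbb E(\gamma-\Lambda_{a,w})_+\le\mathbb E(\gamma-\Lambda_{2x,1})_+=\gamma(1-\alpha)-\Phi(z-2x).$$

Every test satisfies $\gamma(1-\alpha)-\beta\le\mathbb E(\gamma-L)_+$. Hence $\beta\ge\Phi(z-2x)$. The deterministic signal $2xe_1$ attains equality. ∎

## V. Power Level and Convergence Rate for Gaussian Codebooks

Let $X\sim\mathcal N(0,\theta I_n)$, as in [1]. Whenever $1+(1-s)\theta>0$, Gaussian integration gives

$$\ln\mathbb EL^s=\frac n2\big[(1-s)\ln(1+\theta)-\ln(1+(1-s)\theta)\big].$$

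Consequently, for $(p-1)\theta<1$,

$$\frac{D_p(P_1\|P_0)}{2p}=\frac n4\int_0^\theta\frac{u\,du}{(1+u)(1-(p-1)u)},\qquad\frac{D_q(P_0\|P_1)}{2q}=\frac n4\int_0^\theta\frac{u\,du}{(1+u)(1+qu)}.\tag{15}$$

Fix $\delta$, and take $p=p_0(x_\delta)$ and $q=q_0(x_\delta)$. Both expressions in (15) increase with $\theta$ and equal $(n\theta^2/8)(1+O(\theta))$. So the sufficient power from (10) and the necessary power from (14) are both

$$\theta=2\sqrt2\,x_\delta\,n^{-1/2}+O(n^{-1}).\tag{16}$$

The same inequalities give the convergence rates of the TVD. These rates can also be extracted from the incomplete gamma formula in [1]. We include them to show that the general bounds lose nothing at leading order.

**Proposition 2.** *For $X\sim\mathcal N(0,\theta I_n)$, as $\theta+n^{-1/2}\to0$,*

$$\Phi^{-1}\Big(\frac{1+V}2\Big)=\theta\sqrt{n/8}\,\big(1+O(\theta+n^{-1/2})\big).$$

*In particular, if $\theta=n^{-\tau}$, then $\ln(1-V)\sim-n^{1-2\tau}/16$ for $0<\tau<\frac12$, and $V\sim n^{1/2-\tau}/(2\sqrt\pi)$ for $\tau>\frac12$.*

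*Proof.* The standard bounds $R(-x)\ge1$ and $R(x)\ge1/(1+x)$ show that $p_0(x)$ and $q_0(x)$ are at most $1+1/x$. Put $x_*=\theta\sqrt{n/8}$ and $r=1+2/x_*$, so that $r\theta=\theta+2\sqrt{8/n}$. Define $x_\pm>0$ by

$$D_r(P_1\|P_0)=2rx_+^2,\qquad D_r(P_0\|P_1)=2rx_-^2.$$

By (15), $x_\pm=x_*(1+O(r\theta))$. So eventually $r\ge1+1/x_\pm$, and Theorems 2 and 3 give $2\Phi(x_-)-1\le V\le2\Phi(x_+)-1$. The two rates follow from the behavior of $\Phi$ at infinity and at zero. ∎

**Remarks.**

- Proposition 1 of [1] states the exponent $n^{1-2\tau}/4$. A factor $4$ is dropped from a denominator in its proof, and the correct exponent is $n^{1-2\tau}/16$.
- Theorem 2 also handles the truncated Gaussian ensemble of [1] without neglecting the truncation. Let $X$ be any rotation-invariant signal with $\|X\|^2\le nP$. A coordinate $U$ of a uniform unit vector satisfies $\mathbb Ee^{\lambda U}\le e^{\lambda^2/(2n)}$, so (3) gives $D_2(P_1\|P_0)\le nP^2/2$. For $\delta\ge0.241$, the condition $P\le2\sqrt2\,x_\delta/\sqrt n$ therefore ensures $V\le\delta$ at every blocklength, with no remainder term.

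## VI. Numerical Results

The table lists the limits of $\sqrt n\,\theta$ for Gaussian codebooks. The bounds (1) used in [1] give $\sqrt{-8\ln(1-\delta^2)}$ for the sufficient power and $4\sqrt{-\ln(1-\delta)}$ for the necessary power. All entries are rounded.

| $\delta$ | Sufficient, from (1) | Both, from (16) | Necessary, from (1) | $p_0(x_\delta)$ | $q_0(x_\delta)$ |
|---|---|---|---|---|---|
| 0.01 | 0.028 | 0.035 | 0.401 | 32.5 | 63.3 |
| 0.1 | 0.284 | 0.355 | 1.298 | 3.86 | 6.00 |
| 0.5 | 1.517 | 1.908 | 3.330 | 1.31 | 0.94 |

The gains for arbitrary signals can also be large. If $\chi^2=100$, the bound for general pairs guarantees only $\alpha+\beta\ge1/101$, whereas (2) guarantees $\alpha+\beta\ge0.28$. If $V\le0.1$ and $\alpha=0.9$, the general bound allows $\beta=0$, whereas Theorem 4 gives $\beta\ge0.062$.

## VII. Conclusion

For signals independent of the adversary's Gaussian noise, we have determined the best lower bound on the TVD in terms of each Rényi divergence $D_q(P_0\|P_1)$, and the exact envelope of the adversary's error probabilities. We have also found the best sufficient condition for $V\le\delta$ in terms of $D_p(P_1\|P_0)$ when $p\ge p_0(x_\delta)$. For $1\le p<p_0(x_\delta)$, a range that always includes the K-L distance, deterministic signals are not extremal. The best sufficient condition in that range remains open.

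## Appendix: Proof of Proposition 1

We may assume $V>0$. Write the variable in Theorem 1(a) as $e^{a(G-t)}$. Then $D(P_0\|P_1)\le at$, and $w\le1$ means that $0<a\le2t$. Put $u=a-t\in(-t,t]$. By (5),

$$V=\varphi(t)[R(-t)-R(u)],\qquad1-V=\varphi(t)[R(t)+R(u)].$$

The desired inequality $at(1-V)\le V$ is thus equivalent to

$$\Psi(u):=(1+t^2+tu)R(u)+t(t+u)R(t)\le R(-t)=\Psi(-t).\tag{17}$$

*Reduction to $u=t$.* From $R'(u)=uR(u)-1$ we obtain $\Psi'(-t)=tR(t)-1<0$. With $s_1=t+1/t$, we also obtain

$$\Psi''(u)=tR'''(u)+(1+t^2)R''(u)=t\int_0^\infty s^2(s_1-s)e^{-us-s^2/2}\,ds.$$

The function $e^{us_1}\Psi''(u)$ is increasing, so $\Psi''$ changes sign at most once, from $-$ to $+$. Since $\Psi'(-t)<0$, the same is true of $\Psi'$ on $[-t,t]$. Hence $\Psi$ attains its maximum at an endpoint, and it suffices to prove (17) at $u=t$. There it reads

$$2Q(t)(1+2t^2)\le1.\tag{18}$$

*Proof of (18).* The function $1/R$ is convex [20]. At zero it has value $\sqrt{2/\pi}$ and slope $2/\pi$. With $y=t\sqrt{2/\pi}$, it follows that

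$$\ln\frac1{2Q(t)}=\int_0^t\frac{ds}{R(s)}\ge y+\frac{y^2}2.$$

Since $2t^2=\pi y^2$, it remains to show that $e^{y+y^2/2}\ge1+\pi y^2$. The power series of the left side has positive coefficients, and truncating it gives

$$e^{y+y^2/2}\ge1+y^2\kappa(y),\qquad\kappa(y)=\frac1y+1+\frac23y+\frac5{12}y^2+\frac{13}{60}y^3.$$

We have $\kappa(3/4)>3.159$, $|\kappa'(3/4)|<0.121$, and $\kappa''\ge5/6$ on $(0,\infty)$. Therefore

$$\kappa(y)\ge3.159-\frac{0.121^2}{2\cdot5/6}>3.15>\pi.\qquad∎$$
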